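# Reinforcement Learning with Hierarchies of Machines When Few Choices Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Parr and Russell showed that a Markov decision process constrained by a hierarchy of machines reduces to a process on its choice points, and that the best choices can be learned in that process. The strongest known guarantees for this learning problem are linear in the number $N$ of choice points. We give a further reduction, to the choice points at which the choice has an effect, and show how to find it from experience. Suppose there are at most $k$ such points and the learner is not told which they are. With a bounded number of options per choice, a polynomial-time algorithm learns an $\varepsilon$-optimal policy from
$$\widetilde O\big(\min\{\sqrt{kN},\,k^{3/2}\}/\varepsilon^2\big)$$
episodes, plus a term of order $1/\varepsilon$ that does not depend on $N$. The number $N$ may be infinite. We prove that the leading term is optimal up to logarithmic factors.

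## 1 Introduction

Much of what happens to an agent does not depend on what it decides. A learner that knows where its decisions count can ignore the rest of its state space. The hierarchical abstract machines (HAMs) of Parr and Russell [15] let a designer supply this knowledge as a partial program. Their Theorem 1 removes every state at which the program offers no choice. Their Theorem 2 shows that HAMQ-learning finds the best choices at the remaining $N$ states in the limit. Modern tabular algorithms, run on the same reduced process, have leading cost $\widetilde O(N/\varepsilon^2)$ episodes [19, 20], and no better bound in terms of $N$ alone is possible.

The number $N$, however, counts the choices that the program offers. A corridor controller may choose between two ways of passing an obstacle at every square, although they behave identically wherever there is no obstacle. To prune these choices, the designer would have to know the environment. A learner that prunes them itself must tell a choice with no effect from one with a small effect, at a number of places that may be unbounded.

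This paper determines the cost of doing so. After reviewing Markov decision processes and HAMs, we define the *live* choice points, those at which the choice has an effect. With at most $k$ live points and a bounded number of options per choice, we prove the following. **1)** For any environment and any HAM that makes boundedly many choices per episode in expectation, a polynomial-time algorithm finds a reduced process on live points only that loses at most $\varepsilon$ in value. **2)** An $\varepsilon$-optimal HAM-consistent policy can be learned at leading cost $\widetilde O(\min\{\sqrt{kN},k^{3/2}\}/\varepsilon^2)$. **3)** Given a budget of episodes, the same rate is attainable without knowing $k$. **4)** No algorithm has a better leading term, apart from logarithms. We close with related work and open questions.

## 2 Markov decision processes

Let $M$ be a Markov decision process (MDP) with countably many states, a fixed initial state, rewards in $[0,1]$ and discount factor $\beta<1$. The learner interacts with $M$ in *episodes* that begin at the initial state. After each action it ends the episode with probability $1-\beta$. It then records the outcome $\top$ with probability equal to the last reward, and $\bot$ otherwise. We call $\top$ and $\bot$ the *terminals*.

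The probability of $\top$ is $(1-\beta)\,\mathbb E\sum_t\beta^tr_t$. We take this as the value of a policy, so values lie in $[0,1]$.

We use three published results. The first two concern an unknown time-homogeneous MDP with $n$ states, $A$ actions and horizon $\ell$. Both algorithms run in polynomial time and succeed with probability $1-\delta$. The notation $\widetilde O$ hides logarithmic factors.

**Fact A** (Jin, Krishnamurthy, Simchowitz and Yu [7, Theorem 3.3]) From $\mathrm{poly}(n,A,\ell,\log\frac1{p\delta})/p$ episodes one can compute a mixture $\mu$ of Markov policies with the following property. If some policy is in state $x$ at step $t$ with probability at least $p$, then for every policy $\pi$ and action $a$,
$$\Pr\nolimits^\pi(x_t=x)\le 2nA\ell\,\Pr\nolimits^\mu(x_t=x,\,a_t=a).$$

**Fact B** (Zhang, Ji and Du [19]) If rewards are nonnegative and total at most 1 in every episode, an $\varepsilon$-optimal mixture of policies can be computed from $\widetilde O(nA/\varepsilon^2+n^2A/\varepsilon)$ episodes.

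**Fact C** (Maurer and Pontil [13]) From $q$ independent samples of a variable in $[0,1]$ with unknown variance $\sigma^2$, one can compute an interval that, with probability $1-O(e^{-L})$, contains the mean and has length $O(\sigma\sqrt{L/q}+L/q)$.

## 3 Hierarchical machines and live choice points

A HAM $H$ is a collection of finite machines whose states act, call another machine, choose, or return. Running $H$ in $M$ gives the induced process $H\circ M$ of [15]. A *choice point*, or simply a *point*, is a reachable state of $H\circ M$ at which the machine must choose. We include the call stack in the state, so machines may be shared or recursive. A program that halts has outcome $\bot$.

There are $N\le\infty$ points. Each has $A\ge2$ options, repeated if necessary. All policies below are HAM-consistent: they only make the choices that $H$ offers.

We assume that episodes end almost surely and that, from every point and under every policy, the expected number of choices is at most $h$. For example, one choice per action gives $h=1/(1-\beta)$.

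Let $P_a(x,\cdot)$ be the law of the next point or terminal after option $a$ is taken at $x$. Because episodes stop at random, this law accounts for reward and discount as well as destination. Write $\bar P=A^{-1}\sum_aP_a$. The optimal value satisfies $V^*=\max_aP_aV^*$, with $V^*(\top)=1$ and $V^*(\bot)=0$.

A point $x$ is **idle** if $P_a(x,\cdot)$ is the same for all $a$, and **live** otherwise. The options at an idle point may execute different actions, such as passing an obstacle on either of two equally good sides. Let $K$ be the set of live points, with $|K|\le k\le N$. We add a dummy initial point $x_0$ and count it as live, which increases $k$, $N$ and $h$ by one. The learner sees which point it is at, but does not know $K$.

One special case is a learner that faces $H\circ M$ as a flat MDP, with $A$ nominal actions everywhere and no indication of where the machine really chooses. The live points are then among the choice points of [15], and the task is to discover their reduction.

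For a finite set $F\ni x_0$, let $\Pi(F)$ consist of the randomized policies that choose uniformly outside $F$, and whose choices in $F$ depend only on earlier visits and choices in $F$. An *$F$-segment of type* $i=(x,a)$ starts with option $a$ at $x\in F$ and ends at the next arrival in $F$ or at a terminal. Define
$$\mathrm{loss}(F)=V^*(x_0)-\sup_{\pi\in\Pi(F)}V^\pi(x_0).$$

**Lemma 1** The $F$-segments are the transitions of an MDP, $reduce_F(H\circ M)$, on $F\cup\{\top,\bot\}$. Moreover, $\mathrm{loss}(K)=0$.

**Proof** The first claim is the strong Markov property. A stationary policy that is greedy for $V^*$ is optimal, since episodes end. Making it uniform at idle points changes no transition probability. $\square$

## 4 Finding the reduced process

Our aim is to find $F'\subseteq K$ with small loss. The algorithm chooses uniformly at a point until it has evidence that the point is live. It has three stages:

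1. Find the points with a large effect on where the agent goes.
2. Compute a rough value function, to reduce the variance of later tests.
3. Search for points whose effects are individually small but add up.

Only the third stage costs order $1/\varepsilon^2$. It saves samples by testing whole groups of points for the presence of an effect before trying to locate it.

### Conventions

Fix $\varepsilon,\delta\in(0,1/2)$ and put
$$N'=\min\{N,k^2A\},\qquad \kappa=A^2\sqrt{kN'},\qquad L=\Big\lceil C_0\log\frac{kAh}{\varepsilon\delta}\Big\rceil,\qquad \ell=\lceil 2h\rceil L .$$
The letters $C$ and $c$ denote positive universal constants. The letter $D$ denotes a factor bounded by a universal polynomial in $k,A,h,L$. All three may change from line to line.

The algorithm has parameters $\theta$, $D_0$ and $m$. The numbers $1/\theta$, $D_0$ and $\varepsilon m$ are sufficiently large polynomials of the same kind, fixed in that order. The factors $D$ in the lemmas do not depend on $m$.

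An event is *likely* if its failure probability is at most $e^{-cL}$ times a universal polynomial in $k,A,h,L,1/\varepsilon$. We use polynomially many likely events. For large $C_0$ they hold together with probability $1-\delta$, and the lemmas are asserted on that event.

By Markov's inequality, applied repeatedly, an episode has more than $j\lceil2h\rceil$ choices with probability at most $2^{-j}$. So it is likely that no episode has more than $\ell$ choices. Let $Y$ be a function of an episode, with $|Y|$ at most the square of the number of choices. Truncation at length $\ell$ and Bernstein's inequality show that, for $n$ independent episodes of one policy, it is likely that
$$\Big|\sum_{j\le n}Y_j-n\,\mathbb EY\Big|\le D\big(\sqrt{n\,\mathbb E|Y|}+1\big).\tag{1}$$
In particular, a count is within a factor 2 of its mean once either exceeds a suitable $D$.

Let $d^\pi(x)$ and $d^\pi(x,a)$ be expected numbers of visits per episode. We abbreviate $d^\mu$ and $d^\nu$ to $\mu$ and $\nu$. For $f\ge0$ on points, set
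$$d^\pi f=\sum_xd^\pi(x)f(x),\qquad \|f\|=\sup_\pi d^\pi f,\qquad \|f\|_F=\sup_{\pi\in\Pi(F)}d^\pi f.$$
Let $G_i(x)$ be the expected number of choices made at $x$ during an $F$-segment of type $i$. For $\pi\in\Pi(F)$,
$$d^\pi(x)=\sum_id^\pi(i)\,G_i(x).\tag{2}$$

### Stage 1: large effects

Start with $F=\{x_0\}$. Apply Fact A to $reduce_F(H\circ M)$, with horizon $\ell$, $p=1/m$ and failure probability $e^{-L}$. This gives $\mu\in\Pi(F)$, continued uniformly after step $\ell$. Run $\mu$ for $m$ episodes.

Consider a visited point $x\notin F$ and a visited point or terminal $y$. For each visit $t$ to $x$, let $a_t$ be the option taken. Let $Z_t$ count the later arrivals at $y$, up to and including the end of the current $F$-segment. *Flag* $x$ if, for some $y$ and $a$,
$$\Big|\sum_t\big(\mathbf 1\{a_t=a\}-1/A\big)Z_t\Big|>\Big(L\sum_tZ_t^2\Big)^{1/2}.$$
If a point is flagged, add it to $F$ and repeat with new data. Otherwise stop.

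From now on $F$ and $\mu$ have their final values. Let $g_a(x,y)$ be the mean of $Z_t$ given $a_t=a$, and let $g=A^{-1}\sum_ag_a$. Put
$$b(x)=\min\Big\{1,\ \frac1{m\min_a\mu(x,a)}\Big\}.$$

**Lemma 2** Stage 1 uses at most $Dm$ episodes, and $F\subseteq K$. For all $x$, $a$ and $\pi\in\Pi(F)$,
$$d^\pi(x)\le D\big(\mu(x,a)+1/m\big),\quad\text{and hence}\quad d^\pi(x)\,b(x)\le D/m.\tag{3}$$
For all $x\in K\setminus F$ and all $y$ and $a$,
$$|g_a(x,y)-g(x,y)|\le D\big(\sqrt{g(x,y)\,b(x)}+b(x)\big).\tag{4}$$

**Proof** Condition on the sequences of points and terminals in the $m$ episodes. This fixes every $Z_t$, while the options taken at idle points remain independent and uniform. Hoeffding's inequality and a union bound over the visited $x,y$ make it likely that no idle point is flagged. So $F\subseteq K$, and there are at most $k$ repetitions.

For $x\in F$, inequality (3) follows by summing Fact A over $t\le\ell$. Steps at which $x$ cannot be reached with probability $1/m$ contribute at most $\ell/m$, and later steps contribute at most $h2^{-L}$. For $x\notin F$, use (2), the bound $G_i(x)\le h$, and $\mu(x,a)=\mu(x)/A$.

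Inequality (4) is trivial if $b(x)=1$, since $g_a\le h$. It is also immediate if $m\mu(x)g(x,y)\le1$, since $0\le g_a\le Ag$. At most $Dm$ pairs $(x,y)$ remain.

For each remaining pair, one episode's contribution to the test statistic has mean $\mu(x)(g_a-g)/A$ and mean absolute value at most $\mu(x)g$. By (1),
$$\sum_tZ_t^2\le\ell\sum_tZ_t\le D\big(m\mu(x)g+1\big).$$
Since $x$ was not flagged, a second use of (1) gives $m\mu(x)|g_a-g|\le D(\sqrt{m\mu(x)g}+1)$. This implies (4). $\square$

To use (4), we express one-step expectations through the $g_a$. For a bounded function $U$, let $\rho_U=U$ on $F$ and the terminals, and $\rho_U=U-\bar PU$ elsewhere. Telescoping to the end of the $F$-segment gives, for $x\notin F$,
$$P_aU(x)=\sum_yg_a(x,y)\,\rho_U(y).\tag{5}$$

For $f$ with values in $[0,1]$, let $U_f(x)$ be the largest expected sum of $f$ over the points of an episode started at $x$. Then $U_f=f+\max_aP_aU_f\le h$, and $U_f$ vanishes at the terminals. Under any policy, the expectation of $U_f$ at step $t$ is at most $U_f(x_0)=\|f\|$. Steps beyond $\ell$ contribute at most $h^22^{-L}$ in total, so
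$$\|U_f\|\le\ell\|f\|+1/m.\tag{6}$$

The next lemma shows that the undetected live points cannot, even jointly, take the agent anywhere much more often.

**Lemma 3** If $f$ has values in $[0,1]$ and is supported on $q$ points, then $\|f\|\le3\|f\|_F+D(q+1)/m$.

**Proof** Let $U=U_f$. Then $0\le\rho_U\le h$, and $\rho_U$ vanishes outside $K$ and the support of $f$. For $x\in K\setminus F$, (4) gives $g_a\le(1+1/\ell)g+Db(x)$. By (5),
$$P_aU(x)\le(1+1/\ell)\,\bar PU(x)+D(q+1)\,b(x).$$
Let $\pi\in\Pi(F)$ be greedy for $U$ on $F$, with transition kernel $P^\pi$. At every point,
$$U\le f+D(q+1)\,b\mathbf 1_K+(1+1/\ell)P^\pi U.$$
Iterate $\ell$ times from $x_0$, and use $(1+1/\ell)^\ell<3$ and (3). The remainder is at most $3h2^{-L}\le1/m$. $\square$

### Stage 2: a reference value function

Run $\mu$ for $m$ episodes. Let $S$ consist of $F$ and all points visited at least $\theta m$ times. Then $|S|\le k+\ell/\theta\le D$. By (1), every $x\in K\setminus S$ has $\mu(x)\le2\theta$. In view of (3), we can choose $\theta$ so that
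$$\|\mathbf 1_{K\setminus S}\|_F\le1/(kh).\tag{7}$$

With $m$ further episodes of $\mu$, estimate the transition probabilities of both $reduce_F$ and $reduce_S$ by empirical frequencies. Send unobserved types to $\bot$. It is likely that every such probability $p$ out of a point $x$ has an estimate with
$$|\hat p-p|\le D\big(\sqrt{p\,b(x)}+b(x)\big).\tag{8}$$
Indeed, (8) is trivial unless $m\mu(x,a)$ exceeds a large $D$. In that case there are at least $m\mu(x,a)/2$ samples, and Bernstein's inequality applies, with a union bound over sample sizes.

Let $W$ be the maximal probability of reaching $\top$ in the empirical version of $reduce_S$. For the analysis, extend $W$ outside $S$ as its expected value on first arrival in $S$ or at a terminal, under uniform choices. Thus $W=\bar PW$ outside $S$. Put
$$\Delta(x)=\max_aP_aW(x)-\min_aP_aW(x).$$
For $x\in S$, let $\sigma_a^2(x)$ be the variance of $W$ at the end of an $S$-segment of type $(x,a)$. Define
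$$v(x)=\begin{cases}1/h+\max_a\sigma_a^2(x),&x\in S\setminus F,\\ kh,&x\in K\setminus S,\\ 0,&\text{otherwise.}\end{cases}$$

**Lemma 4** (a) If $F\subseteq F'\subseteq K$, then $\mathrm{loss}(F')\le3\|\Delta\mathbf 1_{K\setminus F'}\|_F+D/m$. (b) $\|v\|_F\le7$.

**Proof** Let $r=|\max_aP_aW-W|$. On $S$, we have $r\le D\sqrt b$ by (8). On $K\setminus S$ the same bound follows from (4) and (5), since $|\rho_W|\le1$ and $\rho_W$ is supported on $S$ and the terminals. Elsewhere $r=0$. Lemma 3 and (3) give $\|r^2\|\le D/m$.

Let $\xi=W-V^*$. From $|\xi|\le r+\max_aP_a|\xi|$ we obtain $|\xi|\le U_r$. The Cauchy–Schwarz inequality gives $\xi^2\le hU_{r^2}$. Two applications of (6) now yield
$$\|U_{\xi^2}\|\le D/m.\tag{9}$$

The function $\rho_\xi$ is supported on $S\cup K$ and bounded by 2 in absolute value. For $x\in K\setminus F$, (4) and (5) imply
$$|(P_a-\bar P)\xi(x)|\le Db(x)+\sum_yg(x,y)\rho_\xi(y)^2\le Db(x)+4U_{\xi^2}(x).\tag{10}$$
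The last step uses $\rho_\xi^2\le2\xi^2+2\bar P\xi^2$ outside $F$, and $\rho_\xi=\xi$ on $F$.

For (a), let $\pi'$ be greedy for $V^*$ on $F'$ and uniform elsewhere. Telescoping gives
$$V^*(x_0)-V^{\pi'}(x_0)=d^{\pi'}f,\qquad f=(V^*-\bar PV^*)\mathbf 1_{K\setminus F'}.$$
By Lemma 3 this is at most $3\|f\|_F+D/m$. On $K\setminus F'$ we have $f\le\Delta+\max_a|(P_a-\bar P)\xi|$. Now apply (10), (3) and (9).

For (b), extend $W^2$ from $S$ and the terminals in the same way as $W$, and call the result $W_2$. On $S$ we have $\sigma_a^2=P_aW_2-(P_aW)^2$ and $W-P_aW\ge-r$. Therefore
$$\sigma_a^2\le(P_aW_2-W^2)+2|W-P_aW|\le(P_aW_2-W^2)+2(W-P_aW)+4r.$$
For $\pi\in\Pi(F)$, the two bracketed terms telescope over the $S$-segments. Hence
$$\sum_{x\in S}\sum_ad^\pi(x,a)\,\sigma_a^2(x)\le3+4\|r\|.$$

At idle points, $\sigma_a^2$ does not depend on $a$. At live points of $S\setminus F$, applying (4) and (5) to $W$ and $W_2$ gives
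$$\max_a\sigma_a^2\le\frac1A\sum_a\sigma_a^2+D\sqrt b\le\frac1A\sum_a\sigma_a^2+\frac1h+Db.$$
Since $\pi$ is uniform there and $\|r\|^2\le h\|r^2\|$,
$$d^\pi(v\mathbf 1_S)\le5+4\|r\|+D/m\le6.$$
By (7), the points of $K\setminus S$ add at most 1. $\square$

The last stage needs policies that sample a prescribed set of segment types efficiently.

**Lemma 5** For any nonempty set $J$ of types of $F$-segments, one can compute $\nu\in\Pi(F)$, without further episodes, with the following property. For every Markov policy $\pi\in\Pi(F)$ there are weights $w_i\ge0$ such that
$$\sum_{i\in J}w_i\le2|J|,\qquad d^\pi(i)\le4w_i\,\nu(i)+D/m\quad(i\in J).$$

**Proof** Let $\hat d^\pi(i)$ be the expected number of visits to $i$ in the first $\ell$ steps of the empirical version of $reduce_F$. By (8), $|\hat p-p|\le p/(2\ell)+Db(x)$. Substitute the resulting upper and lower bounds on $\hat p$ into the backward recursion for $\hat d^\pi(i)$, and unroll it under the true kernel. The multiplicative factors lie in $[1/2,2]$. The additive errors total at most $D/m$ by (3). So for a known $\zeta=D/m$, every Markov policy and every mixture of them satisfies
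$$\hat d^\pi(i)\le2d^\pi(i)+\zeta,\qquad d^\pi(i)\le2\hat d^\pi(i)+\zeta.$$

Choose $\nu$ to maximize $\sum_{i\in J}\log(\hat d^\nu(i)+\zeta)$ over the polytope of empirical occupancies. Put
$$w_i=\frac{\hat d^\pi(i)+\zeta}{\hat d^\nu(i)+\zeta}.$$
First-order optimality gives $\sum_{i\in J}w_i\le|J|$ for every $\pi$. The Frank–Wolfe method reaches the bound $2|J|$ in time polynomial in $k,A,\ell,1/\zeta$. Finally,
$$d^\pi(i)\le2w_i\big(\hat d^\nu(i)+\zeta\big)\le4w_i\big(\nu(i)+\zeta\big).\qquad\square$$

### Stage 3: small effects

Keep $F$, $S$ and $W$ fixed, and let $B=\lceil L^2\kappa/\varepsilon^2\rceil+m$. Initially $J$ contains all types of $F$-segments, so $|J|\le kA$. While $J$ is nonempty, compute $\nu$ from Lemma 5 and carry out the following round with new data.

**Test single points.** Run $\nu$ for $B$ episodes. A *probe* at $x\notin F$ is the first choice made at $x$ within an $S$-segment. It records the option taken and the value of $W$ at the end of that segment. For each probed $(x,a)$, form the interval of Fact C. Flag $x$ if two of its intervals are disjoint.

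**Form groups.** In the same episodes, let $n(x)$ count the visits to $x$, and let $n_i(x)$ count those within $F$-segments of type $i$. For $i\in J$, let $X_i$ be the set of unflagged $x\in S\setminus F$ with $n_i(x)\ge D_0$. Define $\hat v(x)$ like $v(x)$, using empirical variances. Rank $X_i$ in decreasing order of $n_i(x)\hat v(x)$, starting from 1, and set
$$\omega_i(x)=\min\Big\{1,\frac{k}{\mathrm{rank}_i(x)}\Big\},\qquad u_i(x)=\omega_i(x)\,\frac{n_i(x)}{n(x)}.$$
Put $u_i=0$ outside $X_i$.

**Test groups.** Run $L$ further batches of $B$ episodes of $\nu$. For $x\in\bigcup_iX_i$, let $q(x)=\lfloor n(x)/(8A)\rfloor$. In each batch, average the first $q(x)$ probes of each option, and separately the next $q(x)$. This gives two vectors $Y',Y''\in\mathbb R^A$. Let $\mathsf C$ be the projection that subtracts the mean of a vector's coordinates, and put
$$Z(x)=\frac{q(x)}{\hat v(x)}\,\langle Y',\mathsf CY''\rangle.$$
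With $C_1$ a large universal constant, the *score* of $i$ is
$$s_i=\operatorname*{median}_{\text{batches}}\Big(\sum_xu_i(x)Z(x)\Big)+C_1\sqrt{AL}\,|u_i|_2.$$

**Retire half.** Remove from $J$ the $\lceil|J|/2\rceil$ types with the smallest scores.

When $J$ is empty, return the set $F'$ consisting of $F$ and all flagged points. For each type $i$, define
$$\Gamma_i=\sum_{x\in K\setminus F'}G_i(x)\Delta(x),\qquad G_iv=\sum_xG_i(x)v(x).$$
The quantity $\Gamma_i$ measures what the undetected points could gain in one segment of type $i$. It is at most $h$.

**Lemma 6** We have $F'\subseteq K$. If $i$ is retired in a round that begins with the set $J$ and uses the policy $\nu$, then
$$\Gamma_i\le C\varepsilon\,G_iv+\frac1{B\nu(i)}\Big(\frac{CL\kappa}{\varepsilon|J|}+D\Big).$$

**Proof** *Single points.* Each probe at $x$ is complete before the next one at $x$ begins. By the strong Markov property, the probes of $(x,a)$ are an initial part of an independent, identically distributed sequence with mean $P_aW(x)$. Index the points by order of first appearance. A union bound over the first $B\ell$ points, the options and the sample sizes shows that it is likely that Fact C holds for every interval. Hence no idle point is flagged.

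Let $x$ be live and unflagged, with $B\nu(x)\ge D_0/2$. If $x\in S$, every visit is a probe, so each option has at least $B\nu(x)/(2A)$ probes. If $x\notin S$, each has at least $B\nu(x)/(2Ah)$, because a probe accounts for at most $h$ visits in expectation. The intervals at $x$ meet pairwise. For $x\in S$, the term $1/h$ in $v$ absorbs the second term of Fact C when $D_0$ is large. We obtain
$$\frac{\Delta(x)^2}{v(x)}\le\frac{CAL}{B\nu(x)}\quad(x\in S),\qquad\frac{\Delta(x)^2}{v(x)}\le\frac{CAL}{kB\nu(x)}\quad(x\notin S).\tag{11}$$

*Groups.* By (1) and Hoeffding's inequality, the following are likely for large $D_0$.

- For $x\in X_i$, the numbers $n_i(x)$, $n(x)$ and $\hat v(x)$ are within a factor 2 of $B\nu(i)G_i(x)$, $B\nu(x)$ and $v(x)$, respectively.
- If $x\in S\setminus F$ and $n_i(x)<D_0$, then $B\nu(i)G_i(x)\le2D_0$.
- Every later batch contains the $2q(x)$ probes per option that it needs.

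Condition on the first $B$ episodes of the round. For each later batch, draw in advance an independent sequence of $S$-segments of each type, to be used in order. Defined from these sequences, the $Z(x)$ are independent across points and batches.

Let $p_x=(P_aW(x))_a\in\mathbb R^A$. The mean of $Z(x)$ is
$$\lambda(x)=\frac{q(x)}{\hat v(x)}\,|\mathsf Cp_x|_2^2,\qquad\text{and}\qquad\tfrac12\Delta(x)^2\le|\mathsf Cp_x|_2^2\le A\Delta(x)^2.\tag{12}$$
Thus $\lambda=0$ at idle points, and $\lambda\le CAL$ at live points by (11).

The vectors $Y'-p_x$ and $Y''-p_x$ are independent and centered, with covariance at most $v(x)/q(x)$ times the identity. Expanding the inner product gives
$$\operatorname{Var}Z(x)\le C\big(\lambda(x)+A\big)\le CAL.$$
Put $\Lambda_i=\sum_xu_i(x)\lambda(x)$. By Chebyshev's inequality, each batch estimates $\Lambda_i$ to within $C_1\sqrt{AL}\,|u_i|_2$ with probability at least $3/4$. It is likely that the median does too, so
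$$0\le\Lambda_i\le s_i\le\Lambda_i+2C_1\sqrt{AL}\,|u_i|_2.$$

For every $x$ we have $\sum_iu_i(x)\le1$. Consequently $\sum_i\Lambda_i\le CkAL$ and $\sum_i|u_i|_2^2\le N$. The rank weights also give
$$|u_i|_2^2\le\sum_{j\ge1}\min\{1,k/j\}^2\le2k.$$
Together these show that $\sum_i|u_i|_2^2\le2N'$. By the Cauchy–Schwarz inequality and $N'\ge k$,
$$\sum_{i\in J}s_i\le CkAL+C\sqrt{AL}\,\sqrt{kAN'}\le CL\kappa/A.$$
A retired type has at most twice the average score. It therefore satisfies
$$A\Lambda_i\le CL\kappa/|J|.\tag{13}$$

*The remaining gain.* Let $t=B\nu(i)$, which we may assume positive. Split $K\setminus F'$ into three classes.

The first class consists of the points in $X_i$. For these, use
$$\Delta\le\frac{\varepsilon v}{\omega_i}+\frac{\omega_i\Delta^2}{\varepsilon v}.$$
The ranking implies $\mathrm{rank}_i(x)\,G_i(x)v(x)\le16\,G_iv$. Since $1/\omega_i\le1+\mathrm{rank}_i/k$ and the class has at most $k$ points, the sum of $G_i(x)v(x)/\omega_i(x)$ over it is at most $17\,G_iv$. By (12),
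$$\frac{G_i(x)\,\omega_i(x)\,\Delta(x)^2}{v(x)}\le C\,\frac{n_i(x)}t\,\omega_i(x)\,\frac{\lambda(x)}{q(x)}\le\frac{CA\,u_i(x)\lambda(x)}t.$$
So this class contributes at most $17\varepsilon G_iv+CA\Lambda_i/(\varepsilon t)$ to $\Gamma_i$.

The second class consists of the points outside $S$ with $B\nu(x)\ge D_0$. Use $\Delta\le\varepsilon v+\Delta^2/(\varepsilon v)$, the second bound in (11), and $tG_i(x)\le B\nu(x)$. This class contributes at most $\varepsilon G_iv+CAL/(\varepsilon t)$.

Every other point has $tG_i(x)\le2D_0$, so the third class contributes at most $2kD_0/t$.

Add the three contributions. The lemma follows from (13) and $A\le\kappa/|J|$. $\square$

**Theorem 1** Let $M$ and $H$ be as in Section 3. Given $k,N,A,h,\varepsilon,\delta$, an algorithm returns, with probability at least $1-\delta$, a set $F'$ of live points such that an optimal policy of $reduce_{F'}(H\circ M)$ is $\varepsilon$-optimal among all HAM-consistent policies. It uses
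$$O\bigg(\frac{L^4A^2\sqrt{k\min\{N,k^2A\}}}{\varepsilon^2}\bigg)+\frac{\mathrm{poly}(k,A,h,L)}{\varepsilon}$$
episodes. Apart from running them, it takes time polynomial in $k,A,h,1/\varepsilon$ and $\log(1/\delta)$.

**Proof** Run the three stages. The supremum defining $\|\Delta\mathbf 1_{K\setminus F'}\|_F$ is attained by a stationary policy $\pi$ of $reduce_F$. By (2), it equals $\sum_id^\pi(i)\Gamma_i$.

The terms $C\varepsilon G_iv$ of Lemma 6 contribute $C\varepsilon\,d^\pi v\le7C\varepsilon$ in total, by Lemma 4(b). For the types retired in one round, Lemmas 5 and 6 and $\Gamma_i\le h$ bound the rest by
$$\sum_{i\in J}\Big[\frac{4w_i}B\Big(\frac{CL\kappa}{\varepsilon|J|}+D\Big)+\frac{hD}m\Big]\le\frac{CL\kappa}{\varepsilon B}+\frac Dm.$$
There are at most $1+\log_2(kA)\le L$ rounds. Lemma 4(a) now gives
$$\mathrm{loss}(F')\le C\varepsilon+\frac{CL^2\kappa}{\varepsilon B}+\frac Dm\le C\varepsilon,$$
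by the choice of $B$ and $m$. Rescale $\varepsilon$ by a constant.

Stages 1 and 2 use at most $Dm$ episodes, and Stage 3 uses at most $L(L+1)B$. All computations involve only the points observed in these episodes and take polynomial time. $\square$

Since $K$ has finitely many subsets, the reduction loses no value at all once $\varepsilon$ is below the smallest positive loss of any of them.

## 5 Reinforcement learning without a list of live points

Once the reduced process has been found, learning in it is the cheaper part of the task.

**Theorem 2** Under the assumptions of Theorem 1, a polynomial-time algorithm returns an $\varepsilon$-optimal HAM-consistent policy with probability at least $1-\delta$, using
$$\widetilde O\bigg(\frac{A^2\sqrt{k\min\{N,k^2A\}}}{\varepsilon^2}+\frac{\mathrm{poly}(k,A,h)}{\varepsilon}\bigg)$$
episodes. The hidden logarithms involve only $k,A,h,1/\varepsilon$ and $1/\delta$.

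**Proof** Apply Theorem 1 with $\varepsilon/3$ and $\delta/2$. Then apply Fact B, with the same accuracy and confidence, to $reduce_{F'}(H\circ M)$. Use horizon $\ell+1$ and a single reward of 1 at $\top$. This process has at most $k+2$ states, and truncating it costs at most $2^{-L}\le\varepsilon/3$. $\square$

**Corollary** Given only $A$, $\delta$ and a budget of $T$ episodes, a learner can return a policy that, with probability at least $1-\delta$, is within $\widetilde O\big(\sqrt{\kappa/T}+\mathrm{poly}(k,A,h)/T\big)$ of optimal.

**Proof** Guess $k$, $h$ and $1/\varepsilon$ among the powers of two up to $T$, and guess $N$ among these and $\infty$. There are $O(\log^4T)$ guesses. Divide half of the budget equally among the corresponding runs of Theorem 2, abandoning any run that exceeds its share. If the stated bound is below 1, some guess gives valid upper bounds on the parameters, finishes within its share, and attains that bound.

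Use the other half to evaluate the returned policies, and select the best. By Hoeffding's inequality, selection adds $\widetilde O(T^{-1/2})$. $\square$

A learner that is handed $K$ has leading cost $\widetilde O(k/\varepsilon^2)$ for bounded $A$, by Lemma 1 and Fact B. The additional factor $\sqrt{\min\{k,N/k\}}$ in Theorem 2 is necessary.

**Theorem 3** Let $16\le k\le N$, $\varepsilon\le1/20$ and $\beta\ge1/2$. There are a HAM with binary choices and a family of finite MDPs, each inducing at most $N$ points, at most $k$ live points and at most $1+\log_2k$ choices per episode, with the following property. Any learner that uses $T$ episodes and returns an $\varepsilon$-optimal policy with probability at least $1/2$ on every member of the family has
$$T\ge c\,\min\{\sqrt{kN},\,k^{3/2}\}/\varepsilon^2.$$

**Proof** Put $p=\lfloor k/2\rfloor$, $s=\min\{p,\lfloor N/(2p)\rfloor\}$ and $\gamma=9\varepsilon$.

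The machine selects a branch $j\le p$ through a balanced binary tree of $p-1$ choice states, and executes action $j$. The environment moves to $(j,u)$, with $u$ uniform in $\{1,\dots,s\}$. The machine then chooses and executes $a\in\{-1,1\}$. This leads to a good or a bad absorbing state, after which there are no more choices. Each step taken from the good state earns 1, and all other steps earn 0.

In the *null* environment, the good state has probability $1/2$ everywhere. Environment $(j,\tau)$, for $\tau\in\{-1,1\}^s$, differs only in branch $j$, where that probability is $1/2+\gamma\tau_ua$. There are $p-1+ps\le N$ points, and at most $p-1+s\le k$ are live. In environment $(j,\tau)$, a policy that selects branch $j$ with probability at most $1/2$ loses at least $\beta^2\gamma/2>\varepsilon$.

Generate the visits to a branch from independent pairs $(u,z)$ drawn in advance, with $z\in\{-1,1\}$. The outcome is good exactly when $a=z$. Under the null, each pair is uniform. In branch $j$ of environment $(j,\tau)$, its likelihood ratio is $1+2\gamma\tau_uz$. This representation holds however the learner chooses $a$.

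Let $\tau$ be uniformly random, and let $\tau'$ be an independent copy. The $\chi^2$-divergence of the first $n$ pairs from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{4\gamma^2\langle\tau,\tau'\rangle}s\Big)^n\le\mathbb E\exp\Big(\frac{4\gamma^2n\langle\tau,\tau'\rangle}s\Big)\le\exp\Big(\frac{8\gamma^4n^2}s\Big).$$
For $n=\lfloor\sqrt s/(10\gamma^2)\rfloor$, the total variation distance is at most $\frac12\sqrt{e^{0.08}-1}<0.15$.

Suppose $T\le p(n+1)/8$. Let $E_j$ be the event that the learner either enters branch $j$ more than $n$ times, or returns a policy that selects $j$ with probability above $1/2$. On every run, at most $p/8+1$ of these events occur. Since $p\ge8$, some $E_j$ has null probability at most $1/4$.

The event $E_j$ depends on branch $j$ only through its first $n$ pairs. Its probability in environment $(j,\tau)$, averaged over $\tau$, is therefore below $0.4$. Success in that environment implies $E_j$, so for some $\tau$ the learner succeeds with probability below $1/2$.

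It follows that $T>p(n+1)/8\ge p\sqrt s/(80\gamma^2)$, which gives the stated bound. $\square$

## 6 Related work

Parr and Russell [15] obtain their reduction from the text of the machine. Lemma 1 is a direct extension of their argument. The new content here is that the smaller process can be found from experience, and the cost of finding it.

*Finite-sample analyses of hierarchy* include regret bounds for options [5, 3] and policy identification when two levels are learned together [8]. Hahn et al. [6] treat recursive machines. These guarantees depend on the size of a given high-level process or of its components. For tabular processes, Zhang, Ji and Du [19] obtain the optimal leading term with only logarithmic dependence on the horizon, and Zhou et al. [20] remove that dependence. Applied to the reduced process of [15], these give the strongest earlier bounds we know for our problem. They remain linear in $N$. State-free learning [2] avoids paying for unreachable states, whereas idle points are reachable.

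*Ignoring unimportant states* has been studied under other assumptions. Weisz, György and Szepesvári [18] learn to skip states at which all actions have similar values, given features that represent every policy's action values linearly. Sharma et al. [16] build a semi-Markov process on well-sampled decision points for safe offline improvement. Efroni et al. [4] discard exogenous factors of a factored state. Our learner has neither features nor a factorization, and competes with the optimal HAM-consistent policy. To our knowledge, the rate $\min\{\sqrt{kN},k^{3/2}\}$ is new.

Several *tools in the proofs* come from earlier work. The test in Stage 1 is a classical randomization test. Lemma 4(b) is a total-variance argument in the manner of [1], and reference value functions are used for variance reduction in [17]. Lemma 5 uses Kiefer–Wolfowitz design [10], applied to occupancies as in [12]. Retiring half of the candidates in each round follows [9]. The divergence calculation in Theorem 3 is Paninski's [14]. Quadratic statistics are also used in [11] to assess the value of a contextual bandit with fewer samples than are needed to learn its policy.

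## 7 Conclusions and future work

The cost of learning with a HAM can be bounded in terms of its live choice points, even when they are hidden among infinitely many idle ones. For a bounded number of options, the optimal leading coefficient is the geometric mean of $k$ and $N$ until $N$ reaches $k^2$. Beyond that it stays at $k^{3/2}$.

The upper and lower bounds match only when $\varepsilon$ is small enough for the leading term to dominate. We have not optimized the lower-order term, which is polynomial in $h$, and we do not claim that the dependence on $A$ is optimal. When $k$ is comparable to $N$, the tabular bound is already as good as ours.

Our algorithm uses restarts and small empirical models, and its guarantee concerns the initial state. It remains open whether an incremental rule as simple as HAMQ-learning can attain the same rate. It would also be useful to treat points that are only approximately idle.
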